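# A Short Convergence Proof for Residual Conditioned Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual Conditioned Policy Iteration (RCPI), due to Badger, Huang, and Petrik, solves Markov games and robust MDPs using inexact Bellman backups. We give a short, self-contained proof of its correctness and complexity theorem. Once a constant is subtracted from the Bellman residual, the iteration count follows from a plain geometric decrease, with no errors to accumulate. Correctness follows by subtracting two geometric series. We also show that the theorem, read literally, is false, because the algorithm tests one value function and returns policies computed from the previous one. Changing only the return statement restores the theorem with its original tolerances and operation count.

## 1 Introduction

Solving a zero-sum Markov game (MG) or a robust Markov decision process (RMDP) amounts to finding a saddle point. Value iteration finds one reliably but slowly (Shapley 1953). The method of Pollatschek and Avi-Itzhak (1969), which evaluates both agents' greedy policies together, is often much faster but can cycle (van der Wal 1978). RCPI combines the two methods. The main theorem of Badger, Huang, and Petrik (2025, theorem 5.2) states that it finds an $\epsilon$-saddle point within an explicit number of operations, even when each backup has error $\delta$.

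This paper contributes a correction and a simpler proof. First, we give a two-state example in which the printed algorithm returns a pair that is not an $\epsilon$-saddle point. The literal statement therefore has no proof. The original argument actually certifies a different object: the exactly greedy pairs of the final value function.

Second, we prove the theorem from two elementary estimates. We obtain the same iteration bound and the same guarantee for exactly greedy pairs. We also obtain that guarantee for a pair computed by a single inexact backup, so that the stated operation count includes producing the output. The loop, its stopping rule, and the conditions on $\epsilon$ and $\delta$ are unchanged.

Section 2 compares our argument with earlier ones, and Section 3 sets up the models. Section 4 recalls RCPI and presents the example. Section 5 states the theorem and the lemma behind it. The appendix contains all proofs.

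## 2 Prior Work: Safeguards and Residual Bounds

The only earlier proof we know is that of Badger, Huang, and Petrik (2025). It represents the effect of a backup error by a stochastic matrix, derives an affine recursion for the residual, and sums the errors by induction. The summed bound is then applied to each of the two loops. Policy quality is handled by introducing best-response operators and value functions for both agents, and by citing existence results and error bounds for them.

Our proof replaces the matrix representation with one triangle inequality. It removes the error sums by observing that the algorithm's tests share a common offset. It compares the output directly with an arbitrary deviation, so best responses never appear. Neither does the equilibrium value function.

The underlying tools are classical. Falling back to a fixed-point step when a faster step fails a residual test is a standard safeguard (Zhang, O'Donoghue, and Boyd 2020; Goyal and Grand-Clément 2023). Kolarijani and Mohajerin Esfahani (2023, theorem 3.1) use it to obtain rate $\gamma$ for MDPs with exact backups.

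Bounding a policy's value by its one-step residual goes back to MacQueen (1966); see also Williams and Baird (1993) and Puterman (2005, section 6.6). Versions for games appear in van der Wal (1975) and Pérolat et al. (2017). Our Proposition 3.1 is a bound of this kind, proved by the usual series expansion. Its case $\alpha=0$ is the bound in Badger, Huang, and Petrik (2025, proposition 3.1).

## 3 Preliminaries: MGs and Robust MDPs

This section puts both models in a common form and states the estimate that certifies policies.

### 3.1 Notation

We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the all-ones vector. Inequalities, maxima, and minima of vectors are componentwise. For a real function $f$ of two arguments, $\mathfrak S_\epsilon(f)$ is the set of pairs $(x,y)$ such that
$$f(x',y)-\epsilon\le f(x,y)\le f(x,y')+\epsilon\qquad\text{for all }x',y'.$$

### 3.2 Markov Games

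Consider a game with $S$ states, $A$ actions for the maximizer, and $B$ actions for the minimizer. Rewards lie in $[-r_{\max},r_{\max}]$, the discount factor is $\gamma\in(0,1)$, and the initial state is $s_0$. Let $\Pi$ and $\Sigma$ be the agents' sets of randomized stationary policies. Each pair $(\pi,\sigma)$ induces a reward vector $r^{\pi,\sigma}$ and a stochastic matrix $P^{\pi,\sigma}$. Its value function and return are
$$v^{\pi,\sigma}:=(I-\gamma P^{\pi,\sigma})^{-1}r^{\pi,\sigma},\qquad \rho(\pi,\sigma):=v^{\pi,\sigma}_{s_0}.$$
The Bellman operators are
$$\mathfrak T^{\pi,\sigma}v:=r^{\pi,\sigma}+\gamma P^{\pi,\sigma}v,\qquad \mathfrak T^\star v:=\max_{\pi\in\Pi}\min_{\sigma\in\Sigma}\mathfrak T^{\pi,\sigma}v .$$
Maxima and minima preserve Lipschitz constants, so $\mathfrak T^\star$ is a $\gamma$-contraction.

For $\alpha\ge0$, call $(\pi,\sigma)$ *$\alpha$-greedy* for $v$ if
$$\mathfrak T^{\pi',\sigma}v-\alpha\mathbf 1\;\le\;\mathfrak T^{\pi,\sigma}v\;\le\;\mathfrak T^{\pi,\sigma'}v+\alpha\mathbf 1\qquad\text{for all }\pi',\sigma'. \tag{1}$$
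The set of $0$-greedy pairs is $\mathfrak B^\star v$.

An *inexact backup* at $v$ produces a vector $\mathfrak T^\delta v$ with $\|\mathfrak T^\delta v-\mathfrak T^\star v\|\le\delta$, together with a member of a nonempty set $\mathfrak B^\delta v$ of $\delta$-greedy pairs. We write $T$ for its cost. The output has at least $S$ entries, so $T\ge S$. The exact and approximate residuals
$$\psi(v):=\|\mathfrak T^\star v-v\|,\qquad \psi^\delta(v):=\|\mathfrak T^\delta v-v\|$$
differ by at most $\delta$.

**Proposition 3.1.** *Every $\alpha$-greedy pair for $v$ belongs to $\mathfrak S_\epsilon(\rho)$ whenever*
$$2\gamma\,\psi(v)+(1+2\gamma)\alpha\;\le\;(1-\gamma)\epsilon .$$

The proof, in Appendix A, expands the values of the pair and of a deviation around $v$, and subtracts the two series.

### 3.3 Robust MDPs

In an s-rectangular RMDP (Wiesemann, Kuhn, and Rustem 2013), the minimizer chooses the transition probabilities at each state $s$ from a nonempty compact set $\mathcal P_s$. Take $\Sigma:=\prod_s\mathcal P_s$. A pair $(\pi,\sigma)$ again induces a reward vector and a stochastic matrix. All definitions above and all proofs below apply unchanged, with $B=1$ in operation counts.

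## 4 RCPI May Return Outdated Policies

Algorithm 1 restates RCPI as given in Badger, Huang, and Petrik (2025, algorithm 2).

> **Algorithm 1: RCPI**
>
> **Input:** $v^0\in\mathbb R^S$, an integer $m\ge0$, and tolerances $\epsilon,\delta$ with $\delta<\epsilon\frac{(1-\gamma)^2}{2\gamma(3+\gamma)}$.
>
> For $k=1,2,\dots$:
>
> 1. Choose $(\pi^k,\sigma^k)\in\mathfrak B^\delta v^{k-1}$ and set $u\leftarrow v^{\pi^k,\sigma^k}$.
> 2. *Fallback.* If $\gamma^{m-1}\psi^\delta(u)+\frac{2(1+\gamma)\delta}{1-\gamma}>\psi^\delta(v^{k-1})$, set $v^k\leftarrow\mathfrak T^\delta v^{k-1}$.
> 3. *Recovery.* Otherwise, while $\psi^\delta(u)>\gamma\psi^\delta(v^{k-1})+2(1+\gamma)\delta$, replace $u$ by $\mathfrak T^\delta u$. Then set $v^k\leftarrow u$.
> 4. *Stopping.* If $\frac{2\gamma}{1-\gamma}\bigl(\psi^\delta(v^k)+\delta\bigr)\le\epsilon$, set $K\leftarrow k$ and leave the loop.
>
> **Return** $v^K$ and $(\pi^K,\sigma^K)$.

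Step 4 examines $v^K$, whereas the returned policies are greedy for $v^{K-1}$. The next example shows that this difference matters.

**Example 4.1.** There are two states, and the minimizer has one action. State 2 is absorbing with reward $0$. In the initial state 1, the maximizer has the following choices.

| Action | Reward | Next state |
|---|---|---|
| stay | $-9$ | 1 |
| quit | $-10$ | 2 |

Let $\gamma=1/2$, $\epsilon=3$, $\delta=1/10$, and $v^0=0$. Let the backups be exact, which is permitted for any $\delta$.

**Proposition 4.2.** *Example 4.1 satisfies the hypotheses of Theorem 5.1 below. Nevertheless, $(\pi^K,\sigma^K)\notin\mathfrak S_\epsilon(\rho)$ for every $m\ge 0$.*

We therefore replace the last line of Algorithm 1 with:

> **Return** $v^K$ and a pair in $\mathfrak B^\delta(\mathfrak T^\delta v^K)$.

Step 4 has already computed $\mathfrak T^\delta v^K$, so this costs one more backup. The application of $\mathfrak T^\delta$ creates enough slack to absorb the error in the policy selection.

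## 5 Convergence of RCPI: The Shifted Residual

The following is theorem 5.2 of Badger, Huang, and Petrik (2025) with the output corrected. We make two conventions explicit. We start from $v^0=0$, as the original proof does, and treat other starting points in Remark C.1. We also take the iteration bound to be at least one, since the loop always runs once.

**Theorem 5.1.** *Run Algorithm 1 on an MG or RMDP from $v^0=0$, with inputs that also satisfy*
$$\epsilon>\frac{2(1+\gamma)\delta}{(1-\gamma)^2}>0. \tag{2}$$
*Define*
$$\eta:=\frac{1-\gamma}{2\gamma}\epsilon-\frac{3+\gamma}{1-\gamma}\delta,\qquad Z:=\max\left\{1,\left\lceil\frac{\log\eta-\log(r_{\max}+\delta)}{\log\gamma}\right\rceil\right\}.$$
*Then the loop ends after $K\le Z$ iterations, and every pair in $\mathfrak B^\star v^K$ or in $\mathfrak B^\delta(\mathfrak T^\delta v^K)$ belongs to $\mathfrak S_\epsilon(\rho)$. With the corrected return statement, RCPI outputs such a pair in*
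$$O\bigl(Z\,(T(1+m)+S^2AB+S^3)\bigr)$$
*operations.*

The input condition of Algorithm 1 says exactly that $\eta>0$, so $Z$ is well defined.

The proof measures progress by the *shifted residual*
$$e(v):=\psi^\delta(v)-c,\qquad c:=\frac{2(1+\gamma)\delta}{1-\gamma},$$
which may be negative. Since $2(1+\gamma)\delta=c-\gamma c$ and $c+\delta=\frac{3+\gamma}{1-\gamma}\delta$, the three tests in Algorithm 1 are equivalent to
$$
\begin{aligned}
&\text{fall back if} && \gamma^m\psi^\delta(u)>\gamma\,e(v^{k-1}),\\
&\text{recover while} && e(u)>\gamma\,e(v^{k-1}),\\
&\text{stop if} && e(v^k)\le\eta .
\end{aligned}\tag{3}
$$
Both loops are then controlled by one fact about a single backup.

**Lemma 5.2.** *For every $v\in\mathbb R^S$,*
$$\psi(\mathfrak T^\delta v)\le\gamma\,\psi^\delta(v)+\delta,\qquad\text{and hence}\qquad e(\mathfrak T^\delta v)\le\gamma\,e(v).$$

Appendix C proves the lemma and the theorem.

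## 6 Conclusion

In terms of the shifted residual, RCPI with inexact backups obeys the same geometric bound as exact value iteration. Its guarantee holds with the original constants once the returned policies are recomputed from the final iterate. The iteration bound from $v^0=0$ never uses the fact that the proposal $u$ is the value of a policy pair. That bound and the saddle-point guarantee therefore remain valid if Step 1 uses approximate evaluation, or any other proposal.

## A Additional Material for Section 3

### A.1 Proof of Proposition 3.1

Every policy pair satisfies $(I-\gamma P^{\pi,\sigma})(v^{\pi,\sigma}-v)=\mathfrak T^{\pi,\sigma}v-v$, and so
$$v^{\pi,\sigma}-v=\sum_{t\ge0}(\gamma P^{\pi,\sigma})^t\,(\mathfrak T^{\pi,\sigma}v-v). \tag{4}$$

Now let $(\pi,\sigma)$ be $\alpha$-greedy and put $d:=\mathfrak T^{\pi,\sigma}v-v$. The vector $\mathfrak T^\star v$ lies between $\min_{\sigma'}\mathfrak T^{\pi,\sigma'}v$ and $\max_{\pi'}\mathfrak T^{\pi',\sigma}v$. By (1), it is within $\alpha$ of $\mathfrak T^{\pi,\sigma}v$. Thus $\|d\|\le\psi(v)+\alpha$.

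Given a deviation $\pi'$, write $P:=P^{\pi,\sigma}$ and $Q:=P^{\pi',\sigma}$. By (1), $\mathfrak T^{\pi',\sigma}v-v\le d+\alpha\mathbf 1$. Subtracting two instances of (4), and using that $P$ and $Q$ are stochastic, gives
$$v^{\pi',\sigma}-v^{\pi,\sigma}\;\le\;\frac{\alpha}{1-\gamma}\mathbf 1+\sum_{t\ge1}\gamma^t(Q^t-P^t)d\;\le\;\frac{\alpha+2\gamma\|d\|}{1-\gamma}\mathbf 1\;\le\;\epsilon\mathbf 1 .$$
For a deviation $\sigma'$, (1) gives $\mathfrak T^{\pi,\sigma'}v-v\ge d-\alpha\mathbf 1$. The same subtraction yields $v^{\pi,\sigma'}-v^{\pi,\sigma}\ge-\epsilon\mathbf 1$. ∎

## B Additional Material for Section 4

### B.1 Proof of Proposition 4.2

The input condition reads $1/10<3/14$, and (2) reads $3>6/5>0$.

Every vector in the run vanishes at state 2, so we record only its first coordinate. Then $\mathfrak T^\star x=\max\{-9+x/2,\,-10\}$. At $v^0=0$ the residual is $9$, and the unique greedy choice is *stay*. Step 1 gives $u=-18$, whose residual is $8$.

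If the algorithm falls back, then $v^1=-9$, with residual $1$. Otherwise $8>9/2+3/10$, so one recovery step gives $v^1=-10$, with residual $0$. In both cases $2(\psi^\delta(v^1)+\delta)\le 2.2<3$, so $K=1$ and the algorithm returns *stay*. That policy earns $-18$, whereas *quit* earns $-10$. The gain from deviating is $8>\epsilon$. ∎

## C Additional Material for Section 5

### C.1 Proof of Lemma 5.2

For $w:=\mathfrak T^\delta v$,
$$\psi(w)\le\|\mathfrak T^\star w-\mathfrak T^\star v\|+\|\mathfrak T^\star v-w\|\le\gamma\psi^\delta(v)+\delta .$$
Hence $e(w)\le\gamma\psi^\delta(v)+2\delta-c\le\gamma e(v)$, because $2\delta\le(1-\gamma)c$. ∎

### C.2 Proof of Theorem 5.1

*Termination.* We use the tests in the form (3). If iteration $k$ enters recovery with proposal $u$, then Lemma 5.2 and the failed fallback test give
$$e\bigl((\mathfrak T^\delta)^m u\bigr)\le\gamma^m e(u)\le\gamma^m\psi^\delta(u)\le\gamma\,e(v^{k-1}).$$
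So recovery ends within $m$ steps, and it ends with $e(v^k)\le\gamma e(v^{k-1})$. A fallback gives the same inequality by Lemma 5.2. Since $e(0)\le\psi^\delta(0)\le r_{\max}+\delta$, we obtain
$$e(v^k)\le\gamma^k(r_{\max}+\delta).$$
The right side is at most $\eta$ when $k=Z$. Therefore $K\le Z$.

*Cost.* Each iteration uses $O(1+m)$ backups and residual computations. It also forms one linear system in $O(S^2AB)$ operations and solves it in $O(S^3)$. The return statement adds one backup.

*Correctness.* The stopping rule gives $2\gamma(\psi^\delta(v^K)+\delta)\le(1-\gamma)\epsilon$. Since $\psi\le\psi^\delta+\delta$, Proposition 3.1 with $\alpha=0$ covers $\mathfrak B^\star v^K$. For $w:=\mathfrak T^\delta v^K$, Lemma 5.2 gives
$$
\begin{aligned}
2\gamma\psi(w)+(1+2\gamma)\delta
&\le 2\gamma^2\bigl(\psi^\delta(v^K)+\delta\bigr)+(1+4\gamma-2\gamma^2)\delta\\
&\le\gamma(1-\gamma)\epsilon+2(1+\gamma)\delta\\
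&\le\gamma(1-\gamma)\epsilon+(1-\gamma)^2\epsilon\;=\;(1-\gamma)\epsilon .
\end{aligned}
$$
The second line uses the stopping rule and $2\gamma(1-\gamma)\le1$, and the third uses (2). Proposition 3.1 with $\alpha=\delta$ now covers $\mathfrak B^\delta w$. ∎

**Remark C.1 (Arbitrary initialization).** Only the iteration count used $v^0=0$. For any $v^0$, the first proposal $u$ is the value of a policy pair, so $\|u\|\le r_{\max}/(1-\gamma)$ and
$$\psi^\delta(u)\le r_{\max}+(1+\gamma)\|u\|+\delta\le\frac{2(r_{\max}+\delta)}{1-\gamma}.$$
Both branches give $e(v^1)\le\psi^\delta(u)$. A fallback has $e(v^1)\le\gamma e(v^0)<\gamma^m\psi^\delta(u)$, and a recovery of $l$ steps has $e(v^1)\le\gamma^l\psi^\delta(u)$. Hence $K\le Z+L+1$, where $L$ is the least integer with $\gamma^L\le(1-\gamma)/2$.

If $\epsilon\le r_{\max}$, then $\gamma^Z(r_{\max}+\delta)\le\eta\le\frac{1-\gamma}{2\gamma}r_{\max}$, so $L\le Z+1$. In that case $K\le2Z+2$, and the operation bound of Theorem 5.1 holds from every starting point.
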